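# Removing Spurious Jumps from Metric-Space Conditional Means

Claude

*Autonomous unpublished manuscript*

### With a Jump Test That Needs No Uniqueness or Curvature Assumption

**Abstract.** A conditional Fréchet mean can jump where the conditional distribution of the outcome is perfectly smooth. This article shows that such jumps can be removed by adding points to the outcome space, with all distances between outcomes unchanged. For every bounded separable metric space and every $\lambda\in(0,1]$, I construct an isometric enlargement in which each distribution has a Fréchet mean that obeys an $L^2$ variance inequality with constant $\lambda$. The mean is unique under full support. A distribution that already had quadratic growth with a constant above $\lambda$ keeps exactly its old mean and variance. Computed in the enlargement, the jump test of Van Dijcke (2025) controls size uniformly under smoothness and entropy conditions alone. For an explicit sequence $\lambda_n\to0$, it is asymptotically equivalent to the original test whenever that test's assumptions hold. Without the enlargement, the rejection probability can be arbitrarily close to one when the outcome is independent of the covariate.

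## 1 Introduction

A jump in a regression function is normally read as evidence that something changed at the cutoff. For a bounded scalar outcome this reading is safe, because the mean is continuous in the distribution. For random objects it is not. Consider an unweighted network whose edges appear independently with a probability that passes smoothly through one half. Its Fréchet mean among unweighted networks jumps from the empty graph to the complete graph. I call a jump *spurious* if the conditional distribution is continuous where it occurs.

Van Dijcke (2025), building on Dubey and Müller (2019) and Petersen and Müller (2019), tests for jumps by comparing one-sided and pooled Fréchet variances. His uniqueness and curvature assumptions exclude spurious jumps. His network simulation shows one way to make those assumptions true: the simulated graphs are unweighted, but their mean is taken among weighted graphs. Does every metric space have an enlargement that does the same job? Passing to weighted graphs also changes the mean of nearly every distribution, including those that caused no trouble. Can an enlargement repair the irregular distributions and leave the others alone?

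This article answers both questions affirmatively. The new points are lotteries over the old ones. Their distance to an outcome is chosen so that the triangle inequality holds and the Fréchet function is a convex quadratic in the lottery. Convexity gives every distribution a variance inequality. An old mean remains a mean exactly when it already satisfied that inequality on the old space.

The construction also repairs the test. With sample size $n$ and bandwidth $h$, the local estimator of the Fréchet variance is asymptotically linear, uniformly over smooth models, once $\lambda_n\sqrt{nh}\to\infty$. This condition is necessary on every space in which a fully supported distribution has two means. Taking $\lambda_n$ just above the threshold loses nothing asymptotically in the models for which the test was designed.

The results bear on two literatures. The first concerns uniqueness and stability of Fréchet means. Known sufficient conditions restrict the curvature of the space or the spread of the distribution (Sturm, 2003; Afsari, 2011; Boukhateb et al., 2026). Outside them, uniqueness and even existence can fail (Huckemann and Lytchak, 2026; Tavakoli, 2026). Existing remedies change the metric (Bhattacharya and Patrangenaru, 2003) or estimate a set of means (Blanchard and Jaffe, 2025). Closest in purpose are Munch et al. (2015), who obtain continuous paths of measure-valued means for persistence diagrams by randomly perturbing the data. To my knowledge, no earlier construction applies to all bounded separable spaces while preserving both the metric and the regular means.

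The second concerns inference. The tests cited above, and the recent ones of Song et al. (2026), assume a unique, well-separated minimizer. Without one, an estimated minimum value has as its limit the infimum of a Gaussian process (Shapiro, 1991), so chi-squared critical values lose their justification. Here they remain valid.

Several ingredients are classical. Describing a new point by its distances to the old ones follows Kuratowski and Katětov (1988). That a convex class satisfies a variance inequality under squared loss is the idea of Lee et al. (1998). Convexifying a function after subtracting a small quadratic is the idea behind the regularization of Lasry and Lions (1986). The step needed here is to realize that operation, for all distributions at once, by a single isometric enlargement.

Section 2 gives the construction, Section 3 the main results, and Section 4 their sharpness. Proofs are in the Supplement.

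## 2 Setup and Motivation

Let $(\Omega,d)$ be a bounded separable metric space, rescaled to have diameter one. The outcome $Y$ lies in $\Omega$, the covariate $X$ is real, and $P_x$ is the law of $Y$ given $X=x$. Write $P_\pm$ for the limits of $P_x$ as $x\to c^\pm$, and $P_p=(P_++P_-)/2$ for the pooled law. The total variation norm is $\|\cdot\|$.

### 2.1 Conditional Fréchet Means and Variances

An *enlargement* is a metric space that contains $\Omega$ isometrically. Outcomes always stay in $\Omega$. For a law $P$ on $\Omega$ and a point $\omega$ of an enlargement, put
$$M_P(\omega)=\int d^2(y,\omega)\,dP(y).$$
Its minimizers are the Fréchet means of $P$ in that enlargement, and its infimum is the Fréchet variance.

At the population level, the uniqueness and curvature assumptions of Van Dijcke (2025) require each of $P_+,P_-,P_p$ to have a mean $m\in\Omega$ with
$$M_P(z)-M_P(m)\ge C_1\,d(z,m)^\beta\qquad\text{for all }z\in\Omega, \tag{1}$$
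for some $C_1>0$ and $\beta>1$.

### 2.2 Motivating Settings

**Example 2.1 (Unweighted networks).** Let $\Omega=\{0,1\}^k$ record $k$ possible edges, and let $d^2$ be the fraction of edges on which two graphs differ. The Fréchet mean is the majority graph. It jumps whenever an edge probability crosses one half.

**Example 2.2 (Any law with two means).** Suppose $P$ has distinct means $a$ and $b$, as the uniform law on a sphere does. Put $e(x)=\exp\{-(x-c)^{-2}\}$. Let $P_x=(1-e(x))P+e(x)\delta_a$ for $x<c$, and use $\delta_b$ for $x>c$. This path is infinitely differentiable in total variation. Its unique mean is $a$ to the left of $c$ and $b$ to the right.

### 2.3 The Enlarged Space

Fix $\lambda\in(0,1]$ and define
$$\psi(t)=\frac{\sqrt{1-\lambda+\lambda t^2}-\sqrt{1-\lambda}}{\lambda},\qquad \Phi(s)=\lambda s^2+2\sqrt{1-\lambda}\,s .$$
Then $\Phi(\psi(t))=t^2$. The pseudo-Huber function $\psi$ is increasing and convex on $[0,\infty)$, and it is 1-Lipschitz on $[0,1]$. The quadratic $\Phi$ is 2-Lipschitz on $[0,\psi(1)]$.

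For a finitely supported law $\mu$ on $\Omega$ and $Z\sim\mu$, set
$$\omega_\mu(y)=\psi^{-1}\big(E\,\psi(d(Z,y))\big),\qquad y\in\Omega .$$
Let $\Omega_\lambda$ be the closure of these functions under pointwise convergence, with the metric
$$d(\omega,\omega')=\sup_{y\in\Omega}|\omega(y)-\omega'(y)|.$$
A point $z\in\Omega$ is identified with $\omega_{\delta_z}=d(z,\cdot)$. By convention, $\Omega_0=\Omega$.

Since $\Phi$ is quadratic,
$$\omega_\mu(y)^2=E\,d^2(Z,y)-\lambda\operatorname{var}\psi(d(Z,y)). \tag{2}$$
A lottery therefore pays its average squared distance, less a small reward for hedging. The reward matters only when different points are nearly tied for the mean.

For a finite measure $Q$ on $\Omega$, let $\rho_Q(\omega,\omega')=\|\psi\circ\omega-\psi\circ\omega'\|_{L^2(Q)}$. This compares two candidate means through their distances to the outcomes. The Lipschitz bounds give
$$\tfrac12\|\omega^2-\omega'^2\|_{L^2(Q)}\le\rho_Q(\omega,\omega')\le Q(\Omega)^{1/2}\,d(\omega,\omega'). \tag{3}$$

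Write $V^\lambda(P)$ for the Fréchet variance in $\Omega_\lambda$. For $j\in\{+,-,p\}$, put $M_j=M_{P_j}$ and $V_j^\lambda=V^\lambda(P_j)$. The joint null of equal means and variances is
$$H_0^\lambda:\quad F^\lambda:=V_p^\lambda-\tfrac12(V_+^\lambda+V_-^\lambda)=0\quad\text{and}\quad V_+^\lambda=V_-^\lambda .$$
If the conditional law does not jump, then $H_0^\lambda$ holds for every $\lambda$.

### 2.4 A Jump Test in the Enlarged Space

For a kernel $K$, let $K_h=K(\cdot/h)/h$ and $\hat\mu_r=n^{-1}\sum_i1(X_i\ge c)K_h(X_i-c)(X_i-c)^r$. The right-hand local linear weights are
$$w_{+,i}=\frac{1(X_i\ge c)K_h(X_i-c)\{\hat\mu_2-\hat\mu_1(X_i-c)\}}{n(\hat\mu_0\hat\mu_2-\hat\mu_1^2)},$$
and $w_{-,i}$ is formed from the observations with $X_i<c$. Define
$$\hat L_\pm(\omega)=\sum_iw_{\pm,i}\,d^2(Y_i,\omega),\qquad \hat L_p=\tfrac12(\hat L_++\hat L_-).$$
Let $\hat m_j$ minimize $\hat L_j$ over $\Omega_{\lambda_n}$, and put
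$$\hat V_j=\hat L_j(\hat m_j),\qquad \hat\sigma_\pm^2=\sum_iw_{\pm,i}\,d^4(Y_i,\hat m_\pm)-\hat V_\pm^2,\qquad F_n=\hat V_p-\tfrac12(\hat V_++\hat V_-).$$
With $K_r=\int_0^\infty u^rK(u)\,du$, let $S=\int_0^\infty(K_2-uK_1)^2K^2(u)\,du/(K_0K_2-K_1^2)^2$. The statistic is
$$T_n=\frac{nh\,\hat f_X(c)}{S}\cdot\frac{(\hat V_+-\hat V_-)^2+F_n^2}{\max(\hat\sigma_+^2+\hat\sigma_-^2,\ \kappa)} .$$

This is Van Dijcke's statistic, computed in $\Omega_{\lambda_n}$ with a single bandwidth and a fixed floor $\kappa>0$. The floor may be arbitrarily small. It covers laws whose outcomes are nearly equidistant from their mean. I write $T_n^0$ for the same statistic computed in $\Omega$.

## 3 Main Results

### 3.1 Assumptions

The population results in Section 3.2 need no further assumptions. The asymptotic results use the following.

**L1 (Sampling).** The pairs $(X_i,Y_i)$ are i.i.d. The density $f_X$ is continuous and positive at $c$, and $\hat f_X(c)$ is a consistent estimator based on the $X_i$.

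**L2 (Smoothness).** There are signed measures $\dot P_\pm$ with $\|\dot P_\pm\|\le L$ such that $\|P_x-P_\pm-(x-c)\dot P_\pm\|\le L(x-c)^2$ for $0<\pm(x-c)<\varepsilon$.

**K (Kernel and Bandwidth).** $K$ is a continuous, symmetric, compactly supported density, $nh\to\infty$, and $nh^5\to0$.

**T (Entropy).** $\Omega$ is compact, and its covering numbers satisfy $J(1)<\infty$, where $J(\eta)=\int_0^\eta\sqrt{1+\log\mathcal N(s)}\,ds$.

Assumption T is the source article's global entropy condition, imposed on the original space only. A *model* is a family $(P_x)$ satisfying L2. Models may change with $n$, with $f_X$, $L$ and $\varepsilon$ fixed, so the limits below are uniform.

### 3.2 Fréchet Means in the Enlarged Space

**Theorem 3.1 (Enlargement).** *Let $\lambda\in(0,1]$ and let $P$ be any law on $\Omega$.*

*(a) $\Omega_\lambda$ is an enlargement of $\Omega$, and $d(\omega,y)=\omega(y)$ for $y\in\Omega$. It is compact if $\Omega$ is.*

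*(b) $P$ has a Fréchet mean in $\Omega_\lambda$, and every such mean $m$ satisfies*
$$M_P(\omega)-M_P(m)\ge\lambda\,\rho_P^2(\omega,m)\qquad\text{for all }\omega\in\Omega_\lambda. \tag{4}$$
*All means have the same distances to the support of $P$. If $P$ has full support, the mean is unique.*

*(c) A point $m\in\Omega$ is a mean in $\Omega_\lambda$ if and only if (4) holds for all $\omega\in\Omega$. If (1) holds with $\beta=2$ and $C_1>\lambda$, then $m$ is the only mean in $\Omega_\lambda$.*

*(d) $(1-\lambda)V^0(P)\le V^\lambda(P)\le V^0(P)$.*

*(e) Suppose that for all $z,z'\in\Omega$ some $z''\in\Omega$ satisfies $d(z'',\cdot)\le\frac12d(z,\cdot)+\frac12d(z',\cdot)$. Then $V^\lambda(P)=V^0(P)$, so every mean in $\Omega$ remains a mean.*

The condition in (e) is the midpoint form of the convexity of Takahashi (1970). It holds for convex subsets of normed spaces and Hadamard spaces. It also holds for the positive orthant of a sphere, whose angular diameter is $\pi/2$. These include every space used by Van Dijcke (2025).

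Inequality (4) also gives growth in the metric itself. Suppose $\Omega$ is compact and every ball of radius $r\le1$ has mass at least $ar^q$. Put $\delta=d(\omega,m)$. Since $\omega-m$ is 2-Lipschitz, $|\omega^2-m^2|\ge\delta^2/4$ on a ball of radius $\delta/4$. By (3) and (4), condition (1) then holds on $\Omega_\lambda$ with $\beta=q+4$.

The next result controls jumps. Let $\chi^2=\int(dP_+-dP_-)^2/(dP_++dP_-)$, which is equivalent to the squared Hellinger distance.

**Theorem 3.2 (No Spurious Jumps).** *For any laws $P_\pm$ and any of their means $m_\pm$ in $\Omega_\lambda$,*
$$\rho_{P_++P_-}(m_+,m_-)\le\min\left\{\frac{2\chi}{\lambda},\ \Big(\frac{\|P_+-P_-\|}{\lambda}\Big)^{1/2}\right\}, \tag{5}$$
$$\frac\lambda4\,\rho^2_{P_+\wedge P_-}(m_+,m_-)\le F^\lambda\le\frac{\chi^2}{\lambda}. \tag{6}$$
*If $\Omega$ is compact and $P_x$ converges weakly to a fully supported law $P$, then the means of $P_x$ converge in $\Omega_\lambda$ to the mean of $P$.*

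As an illustration, take a binary outcome with success probability $\pi$, and put $\theta=\lambda\psi(1)^2$. In $\Omega$, the mean is a step function of $\pi$. In $\Omega_\lambda$, it is unchanged when $|2\pi-1|\ge\theta$. Inside that window it is the lottery with weight $\frac12+(2\pi-1)/(2\theta)$ on success, so the step becomes a short ramp.

### 3.3 Central Limit Theorem for Conditional Fréchet Variance

Let $m_j$ be any mean of $P_j$ in $\Omega_{\lambda_n}$, and let $\sigma_\pm^2$ be the variance of $d^2(Y,m_\pm)$ under $P_\pm$. By Theorem 3.1(b), this variance does not depend on the choice of mean.

**Theorem 3.3.** *Assume L1–T and $\lambda_n\sqrt{nh}\to\infty$. For $j\in\{+,-,p\}$,*
$$\hat V_j=\hat L_j(m_j)+o_p\big((nh)^{-1/2}\big), \tag{7}$$
*and $\hat\sigma_\pm^2=\sigma_\pm^2+o_p(1)$. If $\liminf\sigma_\pm>0$, then*
$$\sqrt{nh\,\hat f_X(c)/S}\ \big(\hat V_\pm-V_\pm^{\lambda_n}\big)/\hat\sigma_\pm\ \xrightarrow{d}\ N(0,1).$$

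### 3.4 Asymptotic Distribution of the Test

Let $c_\alpha$ be the upper $\alpha$ quantile of $\chi_1^2$.

**Corollary 3.4 (Size).** *Under the assumptions of Theorem 3.3 and $H_0^{\lambda_n}$,*
$$\limsup_n\Pr(T_n>c_\alpha)\le\alpha .$$
*If also $\liminf(\sigma_+^2+\sigma_-^2)\ge\kappa$, then $T_n\xrightarrow{d}\chi_1^2$.*

This covers every sequence of models with $P_+=P_-$, however many means those laws have in $\Omega$. One choice of $\lambda_n$ also recovers the original test for all growth exponents at once.

**Theorem 3.5 (Agreement with the Original Test).** *Assume L1–T and take $\lambda_n=\log(nh)/\sqrt{nh}$. Suppose that $P_+,P_-,P_p$ satisfy (1) with fixed $C_1$ and $\beta$. Then*
$$\sqrt{T_n}=\{1+o_p(1)\}\sqrt{T_n^0}+o_p(1),$$
*and the conclusions of Corollary 3.4 hold under the original null $H_0^0$.*

### 3.5 Consistency of the Test

**Theorem 3.6.** *Under the assumptions of Theorem 3.3, $\Pr(T_n>c_\alpha)\to1$ if*
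$$\sqrt{nh}\,\big(F^{\lambda_n}+|V_+^{\lambda_n}-V_-^{\lambda_n}|\big)\to\infty .$$
*This holds in particular if $F^0+|V_+^0-V_-^0|\ge3\lambda_n$.*

When $\lambda_n\to0$, the test is therefore consistent against every fixed alternative to the original null.

## 4 Sharpness

The first result concerns the rate at which $\lambda_n$ may vanish.

**Proposition 4.1.** *Assume L1–T, and let $Y$ be independent of $X$.*

*(a) If the law of $Y$ has full support and two distinct means in $\Omega$, then (7) holds if and only if $\lambda_n\sqrt{nh}\to\infty$.*

*(b) In Example 2.1, let $Y$ be uniform and $\kappa\le1/(2k)$. If $\lambda_n\sqrt{nh}\to0$, which includes $\lambda_n=0$, then*
$$\liminf_n\Pr(T_n>c_\alpha)\ge\Pr\Big\{\frac1{8k}\Big(\sum_{e=1}^kA_e\Big)^2>c_\alpha\Big\}.$$
*Here $A_e=|G_e|+|G_e'|-|G_e+G_e'|$, and all $G_e,G_e'$ are independent standard normal variables. The right side tends to one as $k\to\infty$.*

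The variable in (b) is about $0.027k$ for large $k$. That value exceeds the 5% critical value for graphs on 18 nodes.

The second result gives obstructions that apply to any enlargement.

**Proposition 4.2.**

*(a) In every enlargement of a circle with its arc-length metric, some law on the circle has two means.*

*(b) Suppose a law on $\Omega$ has distinct means $a$ and $b$. For each $t\in(0,1)$ there are laws $P_a,P_b$ with $\|P_a-P_b\|=2t$ that satisfy (1) at $a$ and $b$, respectively, with $\beta=2$ and $C_1=t$.*

*(c) There is a countable compact $\Omega$ with $\mathcal N(s)=O(1/s)$ for which every compact enlargement giving unique means to all fully supported laws has infinite covering dimension.*

By (a), the support condition for uniqueness cannot be dropped. By (b), any enlargement that preserves means with growth constant above $\lambda$ must move the mean from $a$ to $b$ within total variation of order $\lambda$. This matches the scale in (5). By (c), no general construction can be both compact and finite-dimensional.

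## 5 Conclusion

Spurious jumps depend on the space in which the mean is sought. For fully supported laws on a compact space, they can be removed with an arbitrarily small change in Fréchet variance and no change in any distance between outcomes. The resulting test is uniformly valid when the conditional law is continuous at the cutoff, and it agrees asymptotically with the original test under that test's assumptions.

Two limitations remain. If $P_+\ne P_-$ and their mean sets in $\Omega$ overlap without being singletons, $H_0^0$ may hold while $H_0^\lambda$ fails, and I claim no size control there. I have also not studied computation or finite-sample performance. The population problem is convex in the lottery, but negative local linear weights can make the sample problem nonconvex.

## References

- Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.
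- Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. *Ann. Statist.* 31.
- Blanchard, M. and Jaffe, A. Q. (2025). Fréchet mean set estimation in the Hausdorff metric, via relaxation. *Bernoulli* 31.
- Boukhateb, Y., Brunel, V.-E. and Stromme, A. J. (2026). Geometry and barycenters in large CAT($\kappa$) spaces. arXiv:2610.17909.
- Dubey, P. and Müller, H.-G. (2019). Fréchet analysis of variance for random objects. *Biometrika* 106.
- Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.
- Katětov, M. (1988). On universal metric spaces. In *General Topology and Its Relations to Modern Analysis and Algebra VI*. Heldermann.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
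- Lee, W. S., Bartlett, P. L. and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory* 44.
- Munch, E., Turner, K., Bendich, P., Mukherjee, S., Mattingly, J. and Harer, J. (2015). Probabilistic Fréchet means for time varying persistence diagrams. *Electron. J. Stat.* 9.
- Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.
- Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30.
- Song, W., Dubey, P., Müller, H.-G. and Petersen, A. (2026). Inference for Fréchet regression. arXiv:2605.19519.
- Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.
- Takahashi, W. (1970). A convexity in metric space and nonexpansive mappings, I. *Kodai Math. Sem. Rep.* 22.
- Tavakoli, S. (2026). On the existence and non-existence of centres of mass on Hilbert spheres. arXiv:2607.13667.
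- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Van Dijcke, D. (2025). A test for jumps in metric-space conditional means. arXiv:2507.04560.

# Supplement

## A Proofs

### A.1 Proofs for the Enlarged Space

Let $\mathcal G=\{\psi\circ\omega:\omega\in\Omega_\lambda\}$. This is the pointwise-closed convex hull of the functions $g_z=\psi(d(z,\cdot))$.

**Proof of Theorem 3.1.** (a) I first show that every $\omega\in\Omega_\lambda$ satisfies
$$|\omega(y)-\omega(y')|\le d(y,y')\le\omega(y)+\omega(y'). \tag{8}$$
It suffices to treat $\omega=\omega_\mu$. Jensen's inequality gives $\omega(y)\ge E\,d(Z,y)$, which proves the right inequality.

For the left one, put $b=d(y,y')$ and $H(s)=\psi(\psi^{-1}(s)+b)$. For $t>0$,
$$H'(\psi(t))=\frac{\psi'(t+b)}{\psi'(t)},\qquad(\log\psi')'(t)=\frac{1-\lambda}{t(1-\lambda+\lambda t^2)} .$$
The second expression is nonincreasing in $t$, so the first is too. Hence $H$ is concave, and
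$$\psi(\omega(y'))\le E\,H\big(\psi(d(Z,y))\big)\le H\big(\psi(\omega(y))\big)=\psi(\omega(y)+b).$$
Exchanging $y$ and $y'$ completes (8).

By (8), $|\omega(y')-d(y,y')|\le\omega(y)$ for all $y'$, with equality at $y'=y$. Thus $d(\omega,y)=\omega(y)$, and the embedding is isometric. All elements of $\Omega_\lambda$ are 1-Lipschitz with values in $[0,1]$, so the Arzelà–Ascoli theorem gives compactness when $\Omega$ is compact.

(b) By separability and the common Lipschitz bound, the pointwise topology on $\Omega_\lambda$ is compact and metrizable. Dominated convergence makes $M_P$ continuous in that topology, so a mean exists.

For $\omega,m\in\Omega_\lambda$, write $g=\psi\circ\omega$ and $g_0=\psi\circ m$. Since $M_P(\omega)=\int\Phi(g)\,dP$,
$$M_P(\omega)-M_P(m)=\lambda\rho_P^2(\omega,m)+A(g),\qquad A(g)=\int\Phi'(g_0)(g-g_0)\,dP. \tag{9}$$
If $A\ge0$ on $\mathcal G$, then $m$ is a mean. Conversely, if $m$ is a mean, apply (9) to $g_0+t(g-g_0)\in\mathcal G$, divide by $t$, and let $t\downarrow0$. This gives $A(g)\ge0$ and proves (4). Any two means therefore agree $P$-almost everywhere, and by continuity they agree on the support of $P$.

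(c) The functional $A$ is affine and pointwise continuous. It is thus nonnegative on $\mathcal G$ exactly when $A(g_z)\ge0$ for every $z\in\Omega$. By (9), this is the first claim.

For $m\in\Omega$, the Lipschitz bound on $\psi$ gives $\operatorname{var}\psi(d(Z,y))\le E\,d^2(Z,m)$. Integrating (2) yields
$$M_P(\omega_\mu)\ge E\big\{M_P(Z)-\lambda d^2(Z,m)\big\}. \tag{10}$$
Also $E\,d^2(Z,m)\ge\omega_\mu(m)^2$ by (2). Under the growth hypothesis it follows that
$$M_P(\omega)-M_P(m)\ge(C_1-\lambda)\,\omega(m)^2$$
for $\omega=\omega_\mu$, and then for all pointwise limits. As $\omega(m)=d(\omega,m)$, the only mean is $m$.

(d) Since $0\le\psi(t)\le t$ on $[0,1]$, identity (2) gives $\omega_\mu(y)^2\ge(1-\lambda)E\,d^2(Z,y)$. Integration proves the lower bound. The upper bound follows from $\Omega\subset\Omega_\lambda$.

(e) Let $\mu$ be uniform on a list of $2^r$ points, with repetitions allowed. Iterating the hypothesis gives $z\in\Omega$ with $d(z,\cdot)\le E\,d(Z,\cdot)\le\omega_\mu$. So $M_P(\omega_\mu)\ge V^0(P)$, and these $\omega_\mu$ are pointwise dense. ∎

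**Proof of Theorem 3.2.** Put $\varphi=m_-^2-m_+^2$, $\rho=\rho_{P_++P_-}(m_+,m_-)$, and
$$I=\int\varphi\,d(P_+-P_-)=\{M_+(m_-)-V_+^\lambda\}+\{M_-(m_+)-V_-^\lambda\}.$$
By (4), $I\ge\lambda\rho^2$. Since $|\varphi|\le1$, we have $I\le\|P_+-P_-\|$. The Cauchy–Schwarz inequality and (3) give $I\le2\rho\chi$. These bounds prove (5), and they also give $I\le4\chi^2/\lambda$.

Evaluating $M_p$ at $m_+$ and at $m_-$ and averaging shows $F^\lambda\le I/4$. For a pooled mean $m_p$, inequality (4) gives
$$F^\lambda\ge\tfrac\lambda2\{\rho_{P_+}^2(m_p,m_+)+\rho_{P_-}^2(m_p,m_-)\}\ge\tfrac\lambda4\,\rho^2_{P_+\wedge P_-}(m_+,m_-).$$
This proves (6).

Finally, weak convergence is uniform over the bounded 2-Lipschitz functions $\omega^2$. So $M_{P_x}\to M_P$ uniformly on the compact space $\Omega_\lambda$, where $M_P$ has a unique minimizer. ∎

### A.2 Proofs for the Jump Test

The first lemma is a weighted, quantitative form of the fact that convex hulls of Donsker classes are Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.3). Its constant does not depend on $\lambda$.

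**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent, and fix $g_0\in\mathcal G$, $\mathcal H\subset\mathcal G$ and numbers $v_i$ with $\sum v_i^2=1$. Put*
$$\xi_i(g)=\Phi(g(Y_i))-\Phi(g_0(Y_i)),\qquad R^2=\sup_{g\in\mathcal H}\sum_iv_i^2(g-g_0)^2(Y_i).$$
*There is a universal constant $C$ such that, for all $\eta\in(0,1]$,*
$$E\sup_{g\in\mathcal H}\Big|\sum_iv_i\{\xi_i(g)-E\xi_i(g)\}\Big|\le C\big\{J(\eta)+\mathcal N(\eta)^{1/2}\,ER\big\}.$$

*Proof.* Let $t_g=(v_ig(Y_i))_i\in\mathbb R^n$, and let $\epsilon$ be a vector of independent random signs. By symmetrization and the contraction inequality for the 2-Lipschitz map $\Phi$ (Ledoux and Talagrand, 1991, Theorem 4.12), the left side is at most a universal multiple of
$$E\sup_{g\in\mathcal H}|\langle\epsilon,t_g-t_{g_0}\rangle|.$$

Condition on the $Y_i$. The map $z\mapsto t_{g_z}$ is 1-Lipschitz into Euclidean space. Let $\Pi$ project orthogonally onto the span of its values on a minimal $\eta$-net. The projected part contributes at most $R\,E|\Pi\epsilon|\le R\,\mathcal N(\eta)^{1/2}$.

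Each $t_g$ lies in the closed convex hull of the $t_{g_z}$. The remaining part is therefore at most $2E\sup_z|\langle\epsilon,(I-\Pi)t_{g_z}\rangle|$. The vectors $(I-\Pi)t_{g_z}$ have norm at most $\eta$ and covering numbers at most $\mathcal N(\cdot)$. Dudley's entropy inequality bounds this expectation by a multiple of $J(\eta)$. ∎

Write $N=nh$. By the law of large numbers for kernel averages, the following hold on each side, on events determined by the $X_i$ whose probability tends to one:
$$\sum w_i=1,\quad\sum w_i(X_i-c)=0,\quad\sum|w_i|\le C,\quad\max|w_i|\le C/N,\quad N\sum w_i^2\to S/f_X(c).$$
Also $w_i=0$ unless $|X_i-c|\le Ch$. I condition on such designs throughout. By L2, uniformly over $|\varphi|\le1$,
$$\sum_iw_{\pm,i}\int\varphi\,dP_{X_i}=\int\varphi\,dP_\pm+O(h^2),\qquad h^2=o(N^{-1/2}). \tag{11}$$

Let $\mathcal L$ be the set of 4-Lipschitz functions bounded by one. For $a_i=w_{\pm,i}$, and also for $a_i=w_{\pm,i}^2/\sum_lw_{\pm,l}^2$,
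$$E\sup_{\varphi\in\mathcal L}\Big|\sum_ia_i\varphi(Y_i)-\int\varphi\,dP_\pm\Big|\to0. \tag{12}$$
Indeed, each fixed $\varphi$ has bias $O(h)$ and variance $O(1/N)$, and $\mathcal L$ is totally bounded in the supremum norm.

**Lemma A.2.** *Under the assumptions of Theorem 3.3, for $j\in\{+,-,p\}$:*

*(i) $\sup_{\omega\in\Omega_{\lambda_n}}|\hat L_j(\omega)-M_j(\omega)|=O_p(N^{-1/2})$.*

*(ii) If a possibly random point $\tilde m$ satisfies $M_j(\tilde m)-M_j(m_j)=O_p(N^{-1/2})$, then $\rho_{P_j}(\tilde m,m_j)=o_p(1)$ and*
$$\hat L_j(\tilde m)-\hat L_j(m_j)=M_j(\tilde m)-M_j(m_j)+o_p(N^{-1/2}).$$

*Proof.* On each side take $v_i=w_i/(\sum_lw_l^2)^{1/2}$ and $g_0=\psi\circ m_j$. For (i), combine Lemma A.1 with $\mathcal H=\mathcal G$ and $\eta=1$, Chebyshev's inequality at $g_0$, and (11).

For (ii), inequality (4) gives $\rho_{P_j}^2(\tilde m,m_j)=O_p\{(\lambda_n\sqrt N)^{-1}\}$. Put $\delta_n=(\lambda_n\sqrt N)^{-1/4}\to0$. With probability tending to one, $\psi\circ\tilde m$ lies in
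$$\mathcal H=\{g\in\mathcal G:\|g-g_0\|_{L^2(P_j)}\le\delta_n\}.$$
The functions $(g-g_0)^2$ belong to $\mathcal L$, and $P_\pm\le2P_p$. So (12) gives $ER^2\le2\delta_n^2+o(1)$ on each side that enters $\hat L_j$. In Lemma A.1, let $n\to\infty$ and then $\eta\to0$. The centered increments are thus $o_p(N^{-1/2})$ uniformly on $\mathcal H$, and (11) controls their bias. ∎

**Proof of Theorem 3.3.** By Lemma A.2(i), $\hat m_j$ meets the hypothesis of part (ii). In the expansion given there, the left side is nonpositive and $M_j(\hat m_j)-M_j(m_j)$ is nonnegative. Both are therefore $o_p(N^{-1/2})$, which proves (7).

By (3), $\|\hat m_\pm^2-m_\pm^2\|_{L^2(P_\pm)}=o_p(1)$. Since $\omega^2,\omega^4\in\mathcal L$ for every $\omega$, relation (12) gives $\hat\sigma_\pm^2=\sigma_\pm^2+o_p(1)$.

By (11), $\sqrt N\{\hat L_\pm(m_\pm)-V_\pm^{\lambda_n}\}$ is, up to $o(1)$, a sum of independent centered terms of size $O(N^{-1/2})$. Its variance is $S\sigma_\pm^2/f_X(c)+o(1)$. Lindeberg's theorem and Slutsky's lemma finish the proof. ∎

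**Proof of Corollary 3.4.** When $F^{\lambda_n}=0$, a pooled mean $m$ is also a mean of $P_+$ and of $P_-$. Using it in all three expansions (7) gives
$$F_n=o_p(N^{-1/2}),\qquad\hat V_+-\hat V_-=\hat L_+(m)-\hat L_-(m)+o_p(N^{-1/2}). \tag{13}$$
The two sums are conditionally independent, and $M_+(m)=M_-(m)$. Along any subsequence on which $\sigma_+^2+\sigma_-^2\to v$, the preceding proof yields
$$T_n\xrightarrow{d}\frac{v}{\max(v,\kappa)}\,\chi_1^2 .$$
For $v=0$ this follows from Chebyshev's inequality. Every subsequence has a further subsequence of this kind, which proves both claims. ∎

**Proof of Theorem 3.5.** Since $d\le1$, we may assume $\beta>2$. A superscript $0$ marks quantities computed in $\Omega$. By (10) and (1),
$$0\le V_j^0-V_j^{\lambda_n}\le\sup_{t\ge0}(\lambda_nt^2-C_1t^\beta)\le\lambda_n(\lambda_n/C_1)^{2/(\beta-2)}=o(N^{-1/2}).$$
Lemma A.2(ii) and (7) then give $\hat L_j(m_j^0)=\hat V_j+o_p(N^{-1/2})$. Because $\hat V_j\le\hat V_j^0\le\hat L_j(m_j^0)$, all three quantities agree to that order.

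By Lemma A.2(i), $\hat m_\pm^0$ also meets the hypothesis of part (ii). So $(\hat\sigma_\pm^0)^2=\sigma_\pm^2+o_p(1)$, as in the proof of Theorem 3.3. Since $\kappa>0$, the first claim follows.

Under $H_0^0$, the three points $m_j^0$ coincide. Then (13) holds at this common point, and the proof of Corollary 3.4 applies. ∎

**Proof of Theorem 3.6.** Lemma A.2(i) gives $\hat V_j=V_j^{\lambda_n}+O_p(N^{-1/2})$, and $\hat\sigma_\pm^2$ is bounded above. Hence $T_n\to\infty$ in probability. By Theorem 3.1(d), passing from $\Omega$ to $\Omega_{\lambda_n}$ changes each of $F$ and $V_+-V_-$ by at most $\lambda_n$. This gives the second claim. ∎

### A.3 Proofs of Sharpness

**Proof of Proposition 4.1.** (a) Sufficiency is Theorem 3.3. For necessity, pass to a subsequence on which $\lambda_n\sqrt N$ is bounded. Let $P$ be the law of $Y$ and let $a\ne b$ be two of its means in $\Omega$. By full support,
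$$s:=\tfrac12\|d^2(\cdot,a)-d^2(\cdot,b)\|_{L^2(P)}>0.$$
For one of these points, say $a_n$, the function $d^2(\cdot,a_n)-d^2(\cdot,m_+)$ has $L^2(P)$ norm at least $s$. Its expectation lies in $[0,\lambda_n]$ by Theorem 3.1(d).

So $\sqrt N\{\hat L_+(a_n)-\hat L_+(m_+)\}$ is asymptotically normal, with bounded mean and with variance bounded away from zero. It is below $-1$ with probability bounded away from zero. Since $\hat V_+\le\hat L_+(a_n)$, expansion (7) fails.

(b) Put $\zeta_{\pm,e}=\sum_iw_{\pm,i}Y_{ie}-\frac12$. Minimizing edge by edge gives
$$F_n^0=\frac1{2k}\sum_e\big(|\zeta_{+,e}|+|\zeta_{-,e}|-|\zeta_{+,e}+\zeta_{-,e}|\big).$$
The variables $2\sqrt{Nf_X(c)/S}\,\zeta_{\pm,e}$ converge jointly to independent standard normals. Hence $\sqrt{Nf_X(c)/S}\,F_n^0\xrightarrow{d}(4k)^{-1}\sum_eA_e$.

By (2), enlargement changes each sample minimum by $O(\lambda_n)=o(N^{-1/2})$. Each $d^2(Y,z)$ has variance $1/(4k)$, and an average of these functions has no larger variance. So (2) and (12) give $\hat\sigma_+^2+\hat\sigma_-^2\le1/(2k)+o_p(1)$. Dropping $(\hat V_+-\hat V_-)^2$ from $T_n$ proves the bound. Finally, $EA_e=(2-\sqrt2)\sqrt{2/\pi}>0$, and the law of large numbers gives the limit in $k$. ∎

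**Proof of Proposition 4.2.** (a) Put mass one half on each of two antipodal points. In any enlargement the triangle inequality gives $M_P\ge1/4$, and both midpoints on the circle attain this value.

(b) If $P$ has means $a$ and $b$, take $P_a=(1-t)P+t\delta_a$ and $P_b=(1-t)P+t\delta_b$.

(c) Let $\Gamma_j=\{0,\frac1{10},\dots,1\}^j$, placed in the first $j$ coordinates of $\ell^\infty$. The space $\Omega=\bigcup_{j\ge1}11^{1-j}\Gamma_j$ is countable and compact, with $\mathcal N(s)=O(1/s)$. Let $\Omega'$ be an enlargement as in the statement. Fix $j$ and put $r=11^{1-j}$.

For $u\in[0,1]^j$, round each coordinate independently to a neighboring grid value, preserving its expectation, and multiply by $r$. Call the resulting law $Q_u$. Fix a fully supported law $Q$ and set $P_u=(1-\eta)Q_u+\eta Q$, where $\eta=r^2/100$. By compactness and uniqueness, the mean $m(u)\in\Omega'$ of $P_u$ is continuous in $u$.

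Any $y_u$ in the support of $Q_u$ has $M_{P_u}(y_u)\le(r/10)^2+\eta\le(r/5)^2$. The triangle inequality in $L^2(P_u)$ then gives $d(m(u),y_u)\le2r/5$. If $u$ and $u'$ lie on opposite faces of the cube, then $d(y_u,y_{u'})=r$, so $d(m(u),m(u'))\ge r/5$.

Any finite open cover of $\Omega'$ by sets of diameter below $r/5$ therefore pulls back to a cover of the cube in which no set meets two opposite faces. Lebesgue's covering theorem states that some $j+1$ sets of such a cover have a common point. Hence $\Omega'$ has covering dimension at least $j$, and $j$ was arbitrary. ∎
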